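# A DIRECT PROOF OF A DUALITY FORMULA IN DC-CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the duality formula of M. Laghdir, N. Benkenza and N. Najeh for the problem
$$\inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin Y_+\}$$
in Hausdorff locally convex spaces. As in their theorem, the data are convex, $g_2$ equals its biconjugate, $h_1$ is everywhere finite and $h_2$ has a closed epigraph. The proof rests on the separation of a point from a closed convex set and on an explicit multiplier. It uses neither reverse convex duality nor a minimax theorem. The formula holds whenever the dual cone of $Y_+$ is not $\{0\}$. It can fail in the remaining degenerate case, where we determine exactly when it holds.

*2020 Mathematics Subject Classification.* 90C26, 90C48, 49N15.

*Key words and phrases.* DC-programming, conjugate duality, separation, Lagrange multiplier.

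## 1. Introduction

Many nonconvex optimization problems have an objective and a constraint that are both differences of convex (DC) functions. When the constraint takes its values in a space $Y$ ordered by a convex cone $Y_+$, one such problem is
$$(\mathcal Q)\qquad \alpha:=\inf\{g_1(x)-g_2(x):\ h_1(x)-h_2(x)\notin Y_+\}.$$

For $Y=\mathbb R$ and $Y_+=\mathbb R_+$ the constraint reads $h_1(x)<h_2(x)$. In this scalar setting B. Lemaire [5] found a duality formula for the reverse convex case $g_2=h_1=0$. B. Lemaire and M. Volle [6] treated general DC data by means of the inf-sup theorem of J. J. Moreau.

The vector formula is due to M. Laghdir, N. Benkenza and N. Najeh [4, Theorem 4.1], whose proof is the only one we know. They add a slack variable to obtain reverse convex programs on $X\times Y$ and apply Lemaire's theorem there. They then return to the original data by computing three conjugates on the product space.

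Here we prove the formula directly. Separation shows that the feasible set is a union of convex sets $\{k<0\}$ in $X$. The constraint of the dual problem says precisely that such a set meets $\operatorname{dom}g_1$, and in that case a Lagrange multiplier can be written down as an infimum of ratios. Lemaire's theorem, the slack variable and the conjugate computations on $X\times Y$ are no longer needed, and no minimax or convex duality theorem is quoted in their place. Lemaire's formula becomes a corollary.

The ingredients are classical, and our contribution is the short route from them to the vector formula. Linearizing $g_2$ by biconjugation is the device behind Toland–Singer duality [9]. It is also used in [4], as is the link between the constraint and the epigraph of $h_2$. Splitting a scalar DC-constrained problem into convex ones is standard; see J.-E. Martínez-Legaz and M. Volle [7] and R. Harada and D. Kuroiwa [3]. Our two lemmas are known in substance, and Section 3 gives their origins along with complete proofs.

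The statement in [4] needs one qualification. It does not exclude cones whose dual cone is $\{0\}$, and for these it can be false (Remark 4.1). Theorem 4.1 below establishes that statement in every case in which it is true.

## 2. Notation and conventions

Let $X$ and $Y$ be real Hausdorff locally convex spaces with duals $X^*$ and $Y^*$. Let $Y_+\subset Y$ be a convex cone containing $0$. We write $y\le_Y z$ for $z-y\in Y_+$, add a greatest element $+\infty$ to $Y$, and set
$$Y_+^*:=\{y^*\in Y^*:\ \langle y^*,y\rangle\ge0\ \text{ for all }y\in Y_+\}.$$
For $h:X\to Y\cup\{+\infty\}$ put
$$\operatorname{dom}h:=h^{-1}(Y),\qquad \operatorname{Epi}h:=\{(x,y)\in X\times Y:\ h(x)\le_Y y\}.$$
We call $h$ *$Y_+$-convex* if it satisfies the convexity inequality for $\le_Y$; its epigraph is then convex. For $y^*\in Y_+^*\setminus\{0\}$, the function $y^*\circ h$ equals $+\infty$ outside $\operatorname{dom}h$.

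In $\overline{\mathbb R}=[-\infty,+\infty]$ we use the conventions of [4]:
$$(+\infty)+(-\infty)=+\infty,\qquad 0\cdot(-\infty)=0,\qquad 0\cdot(+\infty)=+\infty.$$
Also $a-b:=a+(-b)$ and $\inf\emptyset:=+\infty$. This addition is commutative, associative and monotone, and it satisfies
$$a+\inf_i b_i=\inf_i\,(a+b_i)\qquad(a,b_i\in\overline{\mathbb R}).\tag{2.1}$$
This is clear for $a>-\infty$. For $a=-\infty$, both sides are $-\infty$ if some $b_i<+\infty$, and $+\infty$ otherwise.

A function $f:X\to\overline{\mathbb R}$ is convex if its epigraph is convex, and $\operatorname{dom}f:=\{f<+\infty\}$. Its conjugate $f^*$ is defined by
$$-f^*(x^*)=\inf_{x\in X}\{f(x)-\langle x^*,x\rangle\}.\tag{2.2}$$
The indicator $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere. The class $\Gamma(X)$ consists of the proper lower semicontinuous convex functions and the two constants $\pm\infty$.

We quote only two textbook facts [1, Chapter I], the second of which follows from the first.

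**(S)** If $C$ is a closed convex subset of a locally convex space and $z\notin C$, then some continuous affine function is nonnegative on $C$ and negative at $z$.

**(B)** If $g\in\Gamma(X)$, then $-g(x)=\inf_{x^*\in X^*}\{g^*(x^*)-\langle x^*,x\rangle\}$ for all $x\in X$.

## 3. The primal problem and two lemmas

In $(\mathcal Q)$ we take $h_1:X\to Y$ and $h_2:X\to Y\cup\{+\infty\}$. As in the scalar case, a point with $h_2(x)=+\infty$ satisfies the constraint. The feasible set is therefore
$$F=\{x\in X:\ (x,h_1(x))\notin\operatorname{Epi}h_2\}.$$

The first lemma describes the complement of an epigraph. It is a special case of the set-valued biconjugation theorem; see A. H. Hamel [2] and C. Schrage [8, Proposition 3.3 and Theorem 4.5]. As in [8], the proof tilts a vertical hyperplane in the manner of [1, Proposition I.3.1].

**Lemma 3.1.** *Suppose that $Y_+^*\ne\{0\}$, and let $h:X\to Y\cup\{+\infty\}$ be $Y_+$-convex with closed epigraph. A point $(x,y)\in X\times Y$ lies outside $\operatorname{Epi}h$ if and only if*
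$$\langle y^*,y\rangle-\langle p^*,x\rangle+(y^*\circ h)^*(p^*)<0\tag{3.1}$$
*for some $p^*\in X^*$ and $y^*\in Y_+^*\setminus\{0\}$.*

*Proof.* If $h(x)\le_Y y$, then $(y^*\circ h)^*(p^*)\ge\langle p^*,x\rangle-\langle y^*,y\rangle$ for every such pair, so (3.1) fails.

Now let $(x,y)\notin\operatorname{Epi}h$. If $h\equiv+\infty$, every pair satisfies (3.1). Otherwise fix $u\in\operatorname{dom}h$. By (S), some continuous affine function
$$a(\xi,\eta)=\langle y^*,\eta\rangle-\langle p^*,\xi\rangle+r$$
is nonnegative on $\operatorname{Epi}h$ and negative at $(x,y)$.

We may assume that $y^*\ne0$. Indeed, since $Y_+^*\neq\{0\}$, there is $e\in Y\setminus Y_+$. By (S), some continuous affine function $b$ is nonnegative on $\operatorname{Epi}h$ and negative at $(u,h(u)+e)$. As $b(u,h(u))\ge0$, the function $b$ depends on $\eta$. If $a$ does not, replace it by $a+\varepsilon b$, with $\varepsilon>0$ small enough to keep the value at $(x,y)$ negative.

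The inequalities $a(u,h(u)+tz)\ge0$ for $z\in Y_+$ and $t>0$ give $y^*\in Y_+^*$. The inequalities $a(\xi,h(\xi))\ge0$ for $\xi\in\operatorname{dom}h$ give $(y^*\circ h)^*(p^*)\le r$. Hence the left side of (3.1) is at most $a(x,y)<0$. □

The second lemma is the multiplier rule for a single constraint under Slater's condition. We prove it by comparing ratios, as in the one-dimensional extension step of the Hahn–Banach theorem.

**Lemma 3.2.** *Let $f:X\to\overline{\mathbb R}$ be convex, and let $k$ be a real-valued convex function on $X$ or the constant $-\infty$. If $U:=\{u\in\operatorname{dom}f:\ k(u)<0\}$ is nonempty, then*
$$\inf_{\{k<0\}}f=\max_{\lambda\ge0}\ \inf_X\,(f+\lambda k).$$

*Proof.* Call the left side $m$. For every $\lambda\ge0$ we have $f+\lambda k\le f$ on $\{k<0\}$, so $\inf_X(f+\lambda k)\le m$. If $m=-\infty$ or $k\equiv-\infty$, then $\lambda=0$ gives equality.

Otherwise $m$ is real, and after subtracting it from $f$ we may assume that $m=0$. Put
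$$\lambda:=\inf_{u\in U}\frac{f(u)}{|k(u)|}\in[0,+\infty).$$
It suffices to show that $f(x)+\lambda k(x)\ge0$ for all $x\in\operatorname{dom}f$. If $k(x)<0$, this follows from the definition of $\lambda$. If $k(x)\ge0$, take $u\in U$ and $s>k(x)/|k(u)|$. By convexity, the point $z:=(x+su)/(1+s)$ satisfies $k(z)<0$, and so
$$0\le(1+s)f(z)\le f(x)+sf(u).$$
In particular $f(x)$ is real. Letting $s$ decrease to $k(x)/|k(u)|$ and then taking the infimum over $u\in U$ gives $0\le f(x)+\lambda k(x)$. □

## 4. The main result

**Theorem 4.1.** *Let $g_1:X\to\overline{\mathbb R}$ be convex and let $g_2\in\Gamma(X)$. Let $h_1:X\to Y$ and $h_2:X\to Y\cup\{+\infty\}$ be $Y_+$-convex, with $\operatorname{Epi}h_2$ closed.*

1) *If $Y_+^*\ne\{0\}$, then*
$$\begin{aligned}\alpha=\inf_{\substack{x^*,\,p^*\in X^*\\ y^*\in Y_+^*\setminus\{0\}}}\ \max_{\lambda\ge0}\ \big\{&g_2^*(x^*)+\lambda(y^*\circ h_2)^*(p^*)-(g_1+\lambda y^*\circ h_1)^*(x^*+\lambda p^*):\\ &(y^*\circ h_2)^*(p^*)-(\delta_{\operatorname{dom}g_1}+y^*\circ h_1)^*(p^*)<0\big\},\end{aligned}\tag{4.1}$$
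*where the strict inequality restricts the outer infimum.*

2) *If $Y_+^*=\{0\}$, then $Y_+=Y$ or $h_2\equiv+\infty$. In this case (4.1) holds if and only if $g_2\equiv-\infty$ or $\operatorname{dom}g_1\subset\operatorname{dom}h_2$.*

*Proof.* 1) For $w=(p^*,y^*)\in X^*\times(Y_+^*\setminus\{0\})$ define
$$k_w(x):=\langle y^*,h_1(x)\rangle-\langle p^*,x\rangle+(y^*\circ h_2)^*(p^*).$$
Lemma 3.1 says that $F=\bigcup_w\{k_w<0\}$. By (2.1) and (2.2), for all $x^*\in X^*$ and $\lambda\ge0$,
$$\inf_{\operatorname{dom}g_1}k_w=(y^*\circ h_2)^*(p^*)-(\delta_{\operatorname{dom}g_1}+y^*\circ h_1)^*(p^*),\tag{4.2}$$
$$\inf_X\,(g_1-x^*+\lambda k_w)=\lambda(y^*\circ h_2)^*(p^*)-(g_1+\lambda y^*\circ h_1)^*(x^*+\lambda p^*).\tag{4.3}$$

Let $W$ be the set of pairs $w$ that satisfy the constraint in (4.1). By (4.2), $w\in W$ exactly when $\{k_w<0\}$ meets $\operatorname{dom}g_1$. The other pairs do not affect $\alpha$, because $g_1-g_2=+\infty$ outside $\operatorname{dom}g_1$. For $w\in W$, the function $k_w$ is real-valued and convex or identically $-\infty$, so Lemma 3.2 applies to $f=g_1-x^*$ and $k=k_w$. Using first (B) with (2.1), and then Lemma 3.2, we obtain
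$$\begin{aligned}
\alpha&=\inf_{w\in W}\ \inf_{\{k_w<0\}}(g_1-g_2)\\
&=\inf_{w\in W,\ x^*\in X^*}\Big[g_2^*(x^*)+\inf_{\{k_w<0\}}(g_1-x^*)\Big]\\
&=\inf_{w\in W,\ x^*\in X^*}\ \max_{\lambda\ge0}\Big[g_2^*(x^*)+\inf_X\,(g_1-x^*+\lambda k_w)\Big].
\end{aligned}$$
By (4.3), this is (4.1).

2) If $u\in\operatorname{dom}h_2$, then $Y_+=\{e:\ (u,h_2(u)+e)\in\operatorname{Epi}h_2\}$ is closed, so (S) and $Y_+^*=\{0\}$ force $Y_+=Y$. Thus $Y_+=Y$ or $h_2\equiv+\infty$, and in both cases $F=X\setminus\operatorname{dom}h_2$. The right side of (4.1) is $\inf\emptyset=+\infty$. Hence (4.1) holds exactly when $g_1-g_2=+\infty$ on $F$, that is, when $g_2\equiv-\infty$ or $F\cap\operatorname{dom}g_1=\emptyset$. □

**Remark 4.1.** The formula can indeed fail when $Y_+^*=\{0\}$. Take $X=Y=Y_+=\mathbb R$, $g_1=g_2=h_1=0$ and $h_2=\delta_{\{0\}}$. Then $\alpha=0$, while the right side of (4.1) is $+\infty$.

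It can also fail for a pointed cone. In $Y=\ell^2$, let $Y_+$ consist of $0$ and the finitely supported sequences whose last nonzero term is positive. This cone is dense, so $Y_+^*=\{0\}$. With $g_1=g_2=0$, $h_1=0$ and $h_2\equiv+\infty$, the two sides are again $0$ and $+\infty$.

**Remark 4.2.** In [4], the value $y^*=0$ is discarded by means of Lemma 4.2(2) of that paper, which gives $\delta_{\operatorname{Epi}h_2}^*(p^*,0)=\delta_{\{0\}}(p^*)$. The correct value is $\delta^*_{\operatorname{dom}h_2}(p^*)$, and the two functions differ when $\operatorname{dom}h_2$ is not dense. The passage from $a$ to $a+\varepsilon b$ in Lemma 3.1 supplies the argument needed in that case.

We end with the formula of B. Lemaire and M. Volle [6] for real-valued $h_1$. Its special case $g_2=h_1=0$ is Lemaire's theorem [5], on which the proof in [4] depends.

**Corollary 4.1.** *Let $g_1:X\to\overline{\mathbb R}$ and $h_1:X\to\mathbb R$ be convex, and let $g_2,h_2\in\Gamma(X)$. Then*
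$$\begin{aligned}\inf_{\{h_1<h_2\}}(g_1-g_2)=\inf_{x^*,\,p^*\in X^*}\ \max_{\lambda\ge0}\ \big\{&g_2^*(x^*)+\lambda h_2^*(p^*)-(g_1+\lambda h_1)^*(x^*+\lambda p^*):\\ &h_2^*(p^*)-(\delta_{\operatorname{dom}g_1}+h_1)^*(p^*)<0\big\}.\end{aligned}$$

*Proof.* If $h_2\equiv-\infty$, both infima are over empty sets. Otherwise apply Theorem 4.1 with $Y=\mathbb R$ and $Y_+=\mathbb R_+$. For $t>0$ we have $k_{tw}=tk_w$. By (4.2) and (4.3), replacing $w$ by $tw$ therefore changes neither the constraint nor the maximum, so we may take $y^*=1$. □
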